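# Undecidability of the Finiteness of Offline Spectral Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Offline spectral learning of a threshold function may last forever. We ask whether this can be recognized in advance, and we answer the question for all constant rational parameters of the learning rule. For every normalizing factor strictly between 1 and 2 there is one fixed linear threshold function for which it is undecidable whether learning from a given integer weight vector stops. For every factor greater than 2 the problem is undecidable for a fixed polynomial threshold function and rational weights, even with the additive correction that guarantees finiteness for factors up to 2. Thus the known sufficient condition for finite learning is sharp, and outside the known cases the length of a successful learning process has no computable bound.**

Keywords—offline learning, relaxation method, polynomial threshold unit, threshold function, undecidability.

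## I. Introduction

Training a threshold unit means solving a system of linear inequalities, and one of the oldest tools for this task is the relaxation method of Motzkin and Schoenberg [2]. Its offline, or spectral, version goes back to Dertouzos [3]. It moves the weights along the difference between the spectral vectors of the target and of the current function. The step length is controlled by a normalizing factor, and Hampson and Kibler [4] observed in the online setting that factors slightly above 2 work well.

Kotsovsky, Geche and Batyuk [1] proved that an additive correction makes spectral learning finite for all factors up to 2. Their experiments suggest more: every run with a factor greater than 1 terminated, even without the correction. For general inequalities, Goffin gave a range of factors, depending on the system, for which relaxation is finite [5], and showed that the method is not polynomial [6]. These results leave a natural question. *Given the function and the initial weights, can one tell whether learning will stop?*

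We show that one cannot, except in the cases where the answer is always the same. The proof simulates Minsky's counter machines [7]. Simulating machines by piecewise affine maps, with the memory stored in real coordinates, is a known technique [8, 9]. There the map is designed freely, whereas here every step is a relaxed projection with one prescribed factor, its direction is dictated by the errors, and the training set is the whole Boolean cube. A result of similar spirit is the PSPACE-completeness of predicting the simplex method [10]. We know of no earlier undecidability result for the finiteness of spectral learning.

Sections II and III describe the units and the learning rule. Section IV states the result and carries out the simulation for abstract inequalities. Section V transfers it to threshold units, and Section VI draws conclusions.

## II. Polynomial Threshold Units

Let $E_2=\{-1,1\}$. The characters of the group $E_2^n$ are the products of subsets of the variables. Fix a set $X$ of $m$ distinct characters, and let $\chi(\mathbf a)\in E_2^m$ be the vector of their values at $\mathbf a\in E_2^n$.

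A vector $\mathbf w\in\mathbb R^m$ is *$X$-acceptable* if $(\mathbf w,\chi(\mathbf a))\ne0$ for all $\mathbf a$. The polynomial threshold unit with these weights computes the *$X$-threshold function*
$$f_{\mathbf w}(\mathbf a)=\operatorname{sgn}(\mathbf w,\chi(\mathbf a)).$$
Linear threshold functions correspond to $X=\{1,x_1,\dots,x_n\}$. The acceptable vectors that realize $f$ form an open convex cone $W_X(f)$. The *spectral vector* of $f$ is $\mathbf s_X(f)=\sum_{\mathbf a}f(\mathbf a)\chi(\mathbf a)$.

## III. Learning Framework

Let $f$ be an $X$-threshold function and $\mathbf w^k$ an acceptable vector. Put
$$\Delta^k=\mathbf s_X(f)-\mathbf s_X(f_{\mathbf w^k})=2\sum_{f_{\mathbf w^k}(\mathbf a)\ne f(\mathbf a)}f(\mathbf a)\chi(\mathbf a).\tag{1}$$
Learning stops if $\mathbf w^k\in W_X(f)$. Otherwise the rule of [1] with constant parameters $\sigma>0$ and $\tau\ge0$ gives
$$\mathbf w^{k+1}=\mathbf w^k+\frac{\tau-\sigma(\mathbf w^k,\Delta^k)}{\|\Delta^k\|^2}\,\Delta^k.\tag{2}$$
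For $\tau=0$ this is the classical rule with normalizing factor $\sigma$. We consider runs in which all vectors are acceptable. In [1] a step is perturbed when acceptability fails, but this will never be needed in our constructions.

**Remark 1.** In three cases the outcome is known or immediate. Before termination we have $(\mathbf w^k,\Delta^k)<0$, while $(\mathbf w,\Delta^k)>0$ for all $\mathbf w\in W_X(f)$.

- If $\tau>0$ and $\sigma\le2$, every run is finite [1, Proposition 1].
- If $\tau=0$ and $\sigma\le1$, then $(\mathbf w^{k+1},\Delta^k)\le0$. So a run starting outside $W_X(f)$ never enters it.
- If $\tau=0$ and $\sigma=2$, every run is finite by the argument of [2]. An infinite run gets closer at each step to every point of the open set $W_X(f)$, so it has a limit. There are finitely many possible $\Delta^k$, so eventually all steps are reflections fixing this limit. The distance to the limit is then constant, hence zero, although no step is zero.

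**Remark 2.** The rule has an abstract form. Given $\mathbf b_0,\dots,\mathbf b_K$ in a Euclidean space, put
$$\mathbf d(\mathbf x)=\sum_{(\mathbf x,\mathbf b_i)<0}\mathbf b_i,\qquad \mathbf x'=\mathbf x-\sigma\frac{(\mathbf x,\mathbf d(\mathbf x))}{\|\mathbf d(\mathbf x)\|^2}\,\mathbf d(\mathbf x),\tag{3}$$
and stop when the sum is empty. We have $\|\mathbf x'\|^2=\|\mathbf x\|^2+\sigma(\sigma-2)(\mathbf x,\mathbf d)^2/\|\mathbf d\|^2$. Hence the norm decreases along trajectories if $\sigma<2$ and increases if $\sigma>2$.

## IV. Undecidability of the Finiteness of Learning

Our main result covers all rational parameters not covered by Remark 1.

**Proposition 1.** *Let $A\subset\mathbb N$ be recursively enumerable, and let $\sigma,\tau$ be rational numbers such that either*

*(a) $1<\sigma<2$ and $\tau=0$, or*

*(b) $\sigma>2$ and $\tau\ge0$.*

*Then there are $n$, a set of characters $X$, an $X$-threshold function $f:E_2^n\to E_2$ and a computable sequence of rational vectors $\mathbf w(\nu)$ with the following property. Rule (2) started at $\mathbf w(\nu)$ produces only acceptable vectors, and it stops if and only if $\nu\in A$. In case (a) one can take $X=\{1,x_1,\dots,x_n\}$ and integer vectors $\mathbf w(\nu)$.*

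Taking a nonrecursive $A$ gives undecidability for one fixed function. We first prove the analogous statement for (3).

**Lemma 1.** *Let $\sigma>1$, $\sigma\ne2$, be rational. There are a number $K$ and a power of two $J\ge4$, depending only on $A$, vectors $\mathbf b_0,\dots,\mathbf b_K,\mathbf x^*,\mathbf z\in\mathbb Q^J$, and a computable sequence $\mathbf x(\nu)\in\mathbb Q^J$ with norms between two positive constants, for which the following holds. Here $\Omega$ consists of $\mathbf x^*$ and all points of the trajectories (3) of the vectors $\mathbf x(\nu)$.*

1. *All $(\mathbf x^*,\mathbf b_i)$ are positive, and the trajectory of $\mathbf x(\nu)$ is finite if and only if $\nu\in A$.*
2. *For some $\beta>0$, $|(\mathbf x,\mathbf b_i)|\ge\beta\|\mathbf x\|>0$ for all $\mathbf x\in\Omega$ and all $i$.*
3. *$(\mathbf z,\mathbf d(\mathbf x))=1$ at every $\mathbf x\in\Omega$ at which a step is made.*
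4. *If $\sigma>2$ and $\omega>0$ is prescribed, the vectors can be chosen so that $\Omega$ lies in a circular cone of half-angle $\omega$.*

**Proof.** Each state of a counter machine gets a three-dimensional register. An instruction is executed in three steps, each of which carries one component of the data to the next register. An inequality that stays violated until the end selects the correct step.

*Step 1. The machine.* By [7, Ch. 14] there is a two-counter machine which, started with counters $(2^\nu,0)$, halts exactly when $\nu\in A$. We may assume that it decrements only positive counters and clears both counters before halting.

View the machine as a directed graph with initial vertex $q_0$ and halting vertex $h\neq q_0$. No edge leaves $h$. Every other vertex has either one outgoing edge (increment, decrement or idle) or two complementary *test edges*, "$c_i=0$" and "$c_i>0$". Replace each edge by a path of four edges, the last three being idle. The underlying undirected graph is now simple and has no triangles. The head of a test edge has no other incoming edge, and its only outgoing edge is idle.

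Let $Q$ be the number of vertices, and put
$$r=\sigma-1,\qquad \varepsilon=\frac1{4Q},\qquad \eta=\frac{\varepsilon}{12}.$$
Take a rational $\rho$ close to 1 such that $\rho-1$ has the sign of $r-1$, and set
$$\gamma=\frac{r-\rho^2}{(\rho-1)(r+\rho)}>0.$$
Then
$$(1+\gamma)\frac{r-\rho^2}{r-1}=\rho\gamma,\qquad \lim_{\rho\to1}(\rho-1)\gamma=1-\frac2\sigma.\tag{4}$$
After $\rho$ we choose a small rational $\delta>0$. The symbols $\approx$, $\lesssim$, $\gtrsim$ and $O(1)$ refer to the limit in which first $\delta\to0$ and then $\rho\to1$. All estimates will be uniform in the counters.

Put $\lambda=1-\delta$, and encode the counters by
$$\mathbf u(c_1,c_2)=(1,\;1+\delta\lambda^{c_1},\;1+\delta\lambda^{c_2}).$$
An edge $e$ acts on codes by a linear map $N_e$. An increment or decrement of $c_i$ replaces $u_{i+1}$ by $u_1+\lambda^{\pm1}(u_{i+1}-u_1)$, and other edges act trivially. Thus $N_e\to I$ as $\delta\to0$.

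For the edge "$c_i=0$" define the linear form
$$T_e(\mathbf u)=u_{i+1}-(1+\delta-\delta^2/2)u_1.$$
For the edge "$c_i>0$" take its negative, and for other edges take $T_e=0$. On codes, the form of a test edge is at least $\delta^2/2$ if the test is true and at most $-\delta^2/2$ if it is false.

*Step 2. The inner product.* Fix an edge $e$, and put $M=\rho N_e$ and $B=(M^{\top}M-I)/(\rho^2-1)$. Then $B\to I$ as $\delta\to0$. Let $\mathbf n_1,\mathbf n_2,\mathbf n_3$ be the standard basis of $\mathbb R^3$. Identifying $T_e$ with its coefficient vector, put $\mathbf g_1=B^{-1}(\mathbf n_1+\delta T_e)$.

Orthogonalize $\mathbf g_1,\mathbf n_2,\mathbf n_3$ with respect to $B$, without normalizing. This gives a rational basis $\mathbf g_1,\mathbf g_2,\mathbf g_3$, depending on $e$ and tending to the standard one, such that
$$(M\mathbf g_i,M\mathbf g_j)=(\mathbf g_i,\mathbf g_j)\qquad(i\ne j).\tag{5}$$
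Write $\mathbf u=\sum_j\ell_j(\mathbf u)\mathbf g_j$. By the choice of $\mathbf g_1$, the form $\ell_1(\mathbf u)$ is a positive multiple of $u_1+\delta T_e(\mathbf u)$.

Let $U$ be the direct sum of $Q$ copies of $\mathbb R^3$, with coordinates $x_{q,i}$. Write $\mathbf u^{(q)}$ for the copy of $\mathbf u$ in register $q$. Using brackets for indicators, define a symmetric bilinear form on $U$ by
$$\begin{aligned}
\langle\mathbf u^{(q)},\mathbf v^{(q)}\rangle&=(1+\gamma)(\mathbf u,\mathbf v),\\
\langle\mathbf n_i^{(q)},\mathbf n_j^{(q')}\rangle&=\gamma[i=j]+\varepsilon&&\text{for nonadjacent }q\ne q',\\
\langle\mathbf g_i^{(q)},(M\mathbf g_j)^{(q')}\rangle&=(1+\gamma)\frac{r(\mathbf g_i,\mathbf g_j)-(M\mathbf g_i,M\mathbf g_j)}{r-1}+\rho\varepsilon[i<j]&&\text{for }e:q\to q'.
\end{aligned}\tag{6}$$
By (4), at $\delta=0$ its matrix is $\gamma[i=j]+\Gamma(qi,q'j)$, where
$$\Gamma(qi,q'j)=\begin{cases}[i=j],&q=q',\\ \varepsilon[i<j],&q\to q'\text{ is an edge},\\ \varepsilon,&q\ne q'\text{ are nonadjacent},\end{cases}$$
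and $\Gamma$ is symmetric. The first summand is positive semidefinite, and $\Gamma\succeq I/4$ by diagonal dominance. So (6) is an inner product for small $\delta$. Norms in the rest of this proof refer to it.

For $e:q\to q'$ define the *moves* $\mathbf v_{e,j}=(M\mathbf g_j)^{(q')}-\mathbf g_j^{(q)}$, $j=1,2,3$, and the points
$$\mathbf x_{e,j}(\mathbf u)=\sum_{i<j}\ell_i(\mathbf u)(M\mathbf g_i)^{(q')}+\sum_{i\ge j}\ell_i(\mathbf u)\mathbf g_i^{(q)},\qquad j=1,\dots,4.$$
By (5) and (6), $\mathbf v_{e,j}$ is orthogonal to $(M\mathbf g_i)^{(q')}$ for $i<j$ and to $\mathbf g_i^{(q)}$ for $i>j$. By (6) it is also orthogonal to $(M\mathbf g_j)^{(q')}+r\mathbf g_j^{(q)}=\mathbf v_{e,j}+\sigma\mathbf g_j^{(q)}$. Therefore
$$-\sigma\,\frac{\langle\mathbf x_{e,j}(\mathbf u),\mathbf v_{e,j}\rangle}{\|\mathbf v_{e,j}\|^2}=\ell_j(\mathbf u).\tag{7}$$
So a step (3) in the direction $\mathbf v_{e,j}$ sends $\mathbf x_{e,j}(\mathbf u)$ exactly to $\mathbf x_{e,j+1}(\mathbf u)$. Three such steps send $\mathbf u^{(q)}$ to $\rho(N_e\mathbf u)^{(q')}$. The factor $\rho$ is immaterial, since (3) is positively homogeneous.

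*Step 3. Comparison of moves.* A *working state* is a point $\mathbf x_{e,j}(\mathbf u)$ with $j\le3$, where $\mathbf u$ encodes counters for which $e$ can be executed. Its *own move* is $\mathbf v_{e,j}$. If $e$ is a test edge and $j=1$, the first move of the complementary edge is its *rival move*. The *halting state* is $\mathbf x_h=\mathbf u(0,0)^{(h)}$, and it has no own or rival move. We claim that for every state $\mathbf x$ and every move $\mathbf v$,
$$-\frac\sigma2\langle\mathbf x,\mathbf v\rangle\ \begin{cases}\approx1&\text{for the own and rival moves},\\ \lesssim1-\varepsilon/2&\text{for all other moves}.\end{cases}\tag{8}$$

At $\delta=0$ a state has three nonzero coordinates, each equal to 1 or $\rho$. Let $S$ be the set of their positions. For $\mathbf x_{e,j}$ with $e:q\to q'$, these are $q'i$ for $i<j$ and $qi$ for $i\ge j$. Note that $\Gamma$ vanishes between distinct members of $S$. For $e':p\to p'$, (4) gives
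$$\langle\mathbf x,\mathbf v_{e',k}\rangle\approx1-\frac2\sigma+\sum_{s\in S}\Gamma(p'k,s)-\sum_{s\in S}\Gamma(pk,s).$$
If $pk\notin S$, the right side is at least $1-2/\sigma-3\varepsilon\ge-2/\sigma+\varepsilon$. This covers the halting state.

If $pk\in S$, the right side equals $-2/\sigma+\sum_{s\in S}\Gamma(p'k,s)$. The sum is zero for the own and rival moves. In each remaining case it contains a term $\varepsilon$:

- If $p=q$ and $k>j$, take $s=qj$.
- If $p=q$, $k=j>1$ and $e'\ne e$, take $s=q'1$. The vertices $p',q'$ are distinct and nonadjacent.
- If $p=q'$, take $s=q3$. The vertices $p',q$ are distinct and nonadjacent.

Since $\sigma>1$, this proves (8).

*Step 4. Selection of the own move.* For a test edge $e:q\to q'$, (7) and (8) give
$$-\frac\sigma2\langle\mathbf u^{(q)},\mathbf v_{e,1}\rangle=\mu_e\,(u_1+\delta T_e(\mathbf u)),\qquad\mu_e\approx1.$$
Define the linear form
$$z(\mathbf x)=\frac1{\rho-1}\sum_{q,i}x_{q,i}+\sum_{\text{test edges }e}\zeta_e\,x_{\operatorname{head}(e),1},$$
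where $\zeta_e$ is determined by $z(\mathbf v_{e,1})=\mu_e/(1-\eta)$. By Step 1 each of these equations contains only its own unknown, and $\zeta_e\approx\eta/(1-\eta)$. The limit of $1/z(\mathbf v_{e,j})$ is therefore:

- $1-\eta$ for the first move of a test edge;
- $(1-\eta)/(1-2\eta)\in[1,1+2\eta]$ for the first move of the idle edge following a test;
- $1$ for all other moves.

Put
$$\mathbf d_{e,j}=\frac{\sigma\,\mathbf v_{e,j}}{2z(\mathbf v_{e,j})},\qquad \kappa(\mathbf x)=(1-\eta)\sum_qx_{q,1}-2\eta\,x_{h,3}.$$
Then $\kappa\approx1-\eta$ at working states, and $\kappa(\mathbf x_h)\approx1-3\eta$. We compare $\kappa(\mathbf x)$ with the *residuals* $-\langle\mathbf x,\mathbf d_{e,j}\rangle$.

By (8), a move that is neither own nor rival has residual $\lesssim(1+2\eta)(1-\varepsilon/2)\le1-4\eta$. An own move that is not the first move of a test has residual $\gtrsim1$. Finally, for each of the two test edges leaving $q$ we have the exact identity
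$$-\langle\mathbf u^{(q)},\mathbf d_{e,1}\rangle-\kappa(\mathbf u^{(q)})=(1-\eta)\,\delta\,T_e(\mathbf u).$$
Thus at a working state the residual exceeds $\kappa$ for the own move only, and at $\mathbf x_h$ it exceeds $\kappa$ for no move.

*Step 5. The last move.* From the matrix of (6) at $\delta=0$ we see that $\|\mathbf x_h\|\to\infty$, while $\|\mathbf x-\mathbf x_h\|=O(1)$ for all states. Let $\mathbf y\in U$ represent the form $\gamma(\rho-1)z$. This form differs from $\langle\mathbf x_h,\cdot\rangle$ by a form with bounded coefficients. Since $\Gamma\succeq I/4$, it follows that $\|\mathbf y-\mathbf x_h\|=O(1)$.

Before choosing $\rho$, fix a rational $c$, with $-r<c<0$ if $\sigma<2$ and $0<c<1$ if $\sigma>2$. Then $\langle c\mathbf y,\mathbf d_{e,j}\rangle=c\gamma(\rho-1)\sigma/2>0$. Adjoin to $U$ a new basis vector $\boldsymbol\varphi\perp U$ with
$$\|\boldsymbol\varphi\|^2=-\langle c\mathbf y-\mathbf x_h,\;c\mathbf y+r\mathbf x_h\rangle.$$
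This rational number is positive, because its ratio to $\|\mathbf x_h\|^2$ is $\approx(1-c)(c+r)$. Put
$$\mathbf x^*=c\mathbf y+\boldsymbol\varphi,\qquad\mathbf d_h=\frac{(1-2\eta)(\mathbf x^*-\mathbf x_h)}{(1-c)\|\mathbf x_h\|^2}.$$
We have $\mathbf d_h\perp\mathbf x^*+r\mathbf x_h$. As in (7), a step in the direction $\mathbf d_h$ sends $\mathbf x_h$ exactly to $\mathbf x^*$.

At every state $-\langle\mathbf x,\mathbf d_h\rangle\approx1-2\eta$. So this residual exceeds $\kappa$ at $\mathbf x_h$ and at no working state. Also $\langle\mathbf x^*,\mathbf d_h\rangle=-r\langle\mathbf x_h,\mathbf d_h\rangle>0$.

*Step 6. The inequalities.* List the vectors $\mathbf d_{e,j}$ and $\mathbf d_h$ as $\mathbf d_1,\dots,\mathbf d_K$. Extend $z$ and $\kappa$ by rational values at $\boldsymbol\varphi$ so that
$$z(\mathbf d_h)=\sigma/2,\qquad 0<-\kappa(\mathbf x^*)<\min_i\langle\mathbf x^*,\mathbf d_i\rangle.$$
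Define $\mathbf b_0$ by $\langle\mathbf x,\mathbf b_0\rangle=-\kappa(\mathbf x)$, and put $\mathbf b_i=\mathbf d_i-\mathbf b_0$ for $i\ge1$. Then all $\langle\mathbf x^*,\mathbf b_i\rangle$ are positive.

At every state $\langle\mathbf x,\mathbf b_0\rangle<0$. For $i\ge1$, we have $\langle\mathbf x,\mathbf b_i\rangle<0$ exactly when the residual of $\mathbf d_i$ exceeds $\kappa(\mathbf x)$. Hence exactly two inequalities are violated, and $\mathbf d(\mathbf x)=\mathbf b_0+\mathbf b_i=\mathbf d_i$ is the intended direction. The trajectory of $\mathbf x(\nu)=\mathbf u(2^\nu,0)^{(q_0)}$ therefore follows the computation. It ends, at a positive multiple of $\mathbf x^*$, exactly when the machine halts. This proves property 1.

Once the parameters are fixed, the states form a bounded set and all the above comparisons hold with a uniform gap. This gives property 2. The vector representing $2z/\sigma$ gives property 3.

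The angles between the states and $\mathbf x_h$ are $\approx0$. For $\sigma>2$ the cosine of the angle between $\mathbf x^*$ and $\mathbf x_h$ is $\approx c/\sqrt{c^2+(1-c)(c+r)}$. Taking $c$ close to 1 gives property 4.

Finally, diagonalize the inner product over $\mathbb Q$ and write each diagonal entry as a sum of four rational squares. This gives a rational isometric embedding into the standard space $\mathbb R^J$ for any $J\ge4(3Q+1)$. ∎

**Remark 3.** At every state the intended $\mathbf d_i$ has the unique largest residual. So for rational $\sigma>1$, $\sigma\ne2$, termination is also undecidable for the ordinary relaxation method that corrects one inequality of largest residual at a time. It suffices to apply it to the fixed, strictly feasible system $(\mathbf x,\mathbf d_i)\ge0$, whose rows are not normalized.

## V. Realization on Threshold Units

We must now make the sum (1) over the *whole* cube reproduce (3). We may multiply all $\mathbf b_i$ by a common positive integer and divide $\mathbf z$ by it. This changes no trajectory and lets us make all coordinates $b_{ij}$ even integers.

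**Proof of Proposition 1(a).** Take an even $L\ge4$ exceeding all $|b_{ij}|$. Choose functions $\alpha_{ij}:\mathbb Z_L\to E_2$ with $\sum_l\alpha_{ij}(l)=b_{ij}$. Each of them takes both values. Let $P=\{0,\dots,K\}\times\mathbb Z_L$, and call $\xi:P\to E_2$ *balanced* if $\sum_g\xi(i,g)=0$ for every $i$.

We use one coordinate for each pair $(j,l)\in\{1,\dots,J\}\times\mathbb Z_L$ and one for each balanced $\xi$. Let $n+1$ be the number of coordinates. Define sign vectors $\mathbf y_{i,g}$, for $(i,g)\in P$, and a linear map $\iota:\mathbb R^J\to\mathbb R^{n+1}$ by
$$\mathbf y_{i,g}(j,l)=\alpha_{ij}(l+g),\quad\mathbf y_{i,g}(\xi)=\xi(i,g),\qquad(\iota\mathbf x)(j,l)=x_j,\quad(\iota\mathbf x)(\xi)=0.$$
The map $\iota$ multiplies inner products by $L$, and
$$(\iota\mathbf x,\mathbf y_{i,g})=(\mathbf x,\mathbf b_i),\qquad\sum_g\mathbf y_{i,g}=\iota\mathbf b_i.\tag{9}$$
The coordinates $\xi$ show that no two of the $\mathbf y_{i,g}$ are equal or opposite.

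We claim that their span $Y$ contains no sign vectors other than $\pm\mathbf y_{i,g}$. Suppose that $\mathbf y=\sum c_{i,g}\mathbf y_{i,g}$ is a sign vector. As $\xi$ varies, the sums $F_i=\sum_gc_{i,g}\xi(i,g)$ range independently over sets symmetric about zero, and their total is always $\pm1$. Two nonconstant sums would give at least three totals. So exactly one $F_i$ is not identically zero.

Exchanging opposite values of $\xi$ at $(i,g)$ and $(i,g')$ changes $F_i$ by $\pm2(c_{i,g}-c_{i,g'})$. Thus $c_{i,\cdot}$ is constant for all $i$ but one. For that $i$ it is a constant plus the indicator of a set $T\subset\mathbb Z_L$. Then $F_i$ attains the value $\min(|T|,L-|T|)$, which must equal 1. By (9), $\mathbf y=\pm\mathbf y_{i,g}+\iota\mathbf x$ for some $g$ and $\mathbf x$. Since $\alpha_{ij}$ takes both values, both $x_j+1$ and $x_j-1$ lie in $E_2$. Hence $\mathbf x=0$, which proves the claim.

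We can therefore choose a rational $\mathbf w^\circ\perp Y$ that is not orthogonal to any sign vector other than the $\pm\mathbf y_{i,g}$. By Remark 2 the set $\Omega$ is bounded. After scaling $\mathbf w^\circ$, we have $|(\mathbf w^\circ,\mathbf y)|>|(\iota\mathbf x,\mathbf y)|$ for all these other sign vectors $\mathbf y$ and all $\mathbf x\in\Omega$.

For $X=\{1,x_1,\dots,x_n\}$ the vectors $\chi(\mathbf a)$ contain exactly one member of each pair of opposite sign vectors. Let $f$ be realized by $\mathbf w^\circ+\iota\mathbf x^*$. Then each $\mathbf y_{i,g}$ occurs exactly once among the vectors $f(\mathbf a)\chi(\mathbf a)$.

For $\mathbf x\in\Omega$ the vector $\mathbf w^\circ+\iota\mathbf x$ is acceptable. It errs exactly at the inputs corresponding to those $\mathbf y_{i,g}$ with $(\mathbf x,\mathbf b_i)<0$. By (1) and (9), $\Delta=2\iota\mathbf d(\mathbf x)$, so (2) sends $\mathbf w^\circ+\iota\mathbf x$ to $\mathbf w^\circ+\iota\mathbf x'$. Rule (2) is positively homogeneous for $\tau=0$. So we may take for $\mathbf w(\nu)$ the vector $\mathbf w^\circ+\iota\mathbf x(\nu)$ with its denominators cleared. ∎

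For $\sigma>2$ the trajectories grow, and a fixed vector $\mathbf w^\circ$ cannot keep the unwanted inputs correctly classified. Instead we choose $X$ so that their weighted sums never change sign. These sums will be multiples of the linear forms
$$x_j,\qquad\sum_js_jx_j\ \ (\mathbf s\in E_2^J),\qquad\sum_js_jb_{ij}x_j\ \ (\mathbf s\in E_2^J\text{ nonconstant}).\tag{10}$$

**Lemma 2.** *For $J\ge3$ there is $\omega=\omega(J,K)>0$ with the following property. Given nonzero $\mathbf b_0,\dots,\mathbf b_K\in\mathbb R^J$ and a closed circular cone of half-angle $\omega$, one can apply a rational rotation to all of them so that no form (10) vanishes at a nonzero point of the cone.*

**Proof.** We may assume that the $\mathbf b_i$ and the axis $\mathbf o$ of the cone are unit vectors. After a rotation $O$, the value of each form at the axis is an analytic function of $O\in SO(J)$.

None of these functions is identically zero. This is clear for the first two kinds. For the third, choose two coordinates on which $\mathbf s$ has opposite signs, and rotate $\mathbf b_i$ and $\mathbf o$ to $(\cos t,\sin t)$ and $(\cos t,-\sin t)$ in that plane. The value is then $\pm1$.

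Since $SO(J)$ is connected, some $O$ makes all the values nonzero. The maximum over $O$ of their smallest modulus is thus a positive continuous function of $(\mathbf o,\mathbf b_0,\dots,\mathbf b_K)$. By compactness it is at least $2\mu$ for some $\mu=\mu(J,K)>0$. Rational rotations are dense in $SO(J)$, so one of them makes all moduli greater than $\mu$. The forms have norm at most $\sqrt J$, so $\omega=\mu/\sqrt J$ suffices. ∎

**Proof of Proposition 1(b).** Apply Lemma 1 with this $\omega$, rotate all the data by Lemma 2, and then make the $b_{ij}$ even integers. Each form (10) now has constant sign on $\Omega$. By Remark 2 the norm is bounded away from zero on $\Omega$. Hence so are the moduli of the forms (10) and of the forms $(\mathbf x,\mathbf b_i)$.

*The characters.* Let $Z=\mathbb F_2^t$, where $2^t$ exceeds all $|b_{ij}|$. Choose $\alpha_{ij}:Z\to E_2$ with sum $b_{ij}$. Identify $\{1,\dots,J\}$ with an elementary abelian 2-group $H$, and put
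$$G=H\times Z^J,\qquad P=\{0,\dots,K\}\times Z,\qquad V=G^P.$$
For $p=(i,g)\in P$ define $\alpha_p:G\to E_2$ by $\alpha_p(j,l_1,\dots,l_J)=\alpha_{ij}(l_j+g)$. For $v\in V$ let $\pi(v)=\sum_pv_p\in G$, and let $j(v)$ be the $H$-component of $\pi(v)$.

A *line of type $p$* is a subset of $V$ obtained by fixing all components except $v_p$. The map $\pi$ sends each line bijectively onto $G$. Each point lies on one line of each type, and two distinct lines share at most one point.

Let $\Lambda$ be the set of lines. Consider the pairs $(\psi,C)$, where $\psi$ is a character of $V$ and $C\subset\Lambda$. Under multiplication and symmetric difference they form an elementary abelian 2-group, which we identify with $E_2^n$. Let $X$ consist of its characters
$$\chi_{v,Y}(\psi,C)=\psi(v)(-1)^{|Y\cap C|},$$
where $v\in V$ and $Y\subset\Lambda$ satisfy the following condition: for each $p$, the line of type $p$ through $v$ belongs to $Y$ if and only if $\alpha_p(\pi(v))=-1$. Distinct pairs $(v,Y)$ give distinct characters.

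Let $\iota\mathbf x\in\mathbb R^{X}$ have the coordinate $x_{j(v)}$ at $(v,Y)$. Then $\iota$ multiplies inner products by $m_0=|X|/J$.

*The weighted sums.* Summing over the free part of $Y$ gives
$$(\iota\mathbf x,\chi(\psi,C))=2^{|\Lambda|-|P|}\sum_{v\in\bigcap C}x_{j(v)}\,\psi(v)\prod_{L\in C}\alpha_{\operatorname{type}(L)}(\pi(v)),\tag{11}$$
where the empty intersection is $V$. In what follows a multiple may be zero.

If $|C|\ge2$, there is at most one term, so (11) is a multiple of some $x_j$. If $C=\varnothing$, then (11) vanishes unless $\psi$ factors through $v\mapsto j(v)$, in which case it is a multiple of some $\sum_js_jx_j$.

Now let $C=\{L\}$, with $L$ of type $(i,g)$. In the coordinates $\pi(v)=(j,l_1,\dots,l_J)$ on $L$, we have $\psi(v)=\pm\psi_0(j)\psi_1(l_1)\cdots\psi_J(l_J)$ for some characters $\psi_0,\dots,\psi_J$. There are three cases.

- If $\psi_{j'}$ is nontrivial for some $j'\ge1$, summation over $l_{j'}$ kills all terms with $j\ne j'$. So (11) is a multiple of $x_{j'}$.
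- If only $\psi_0$ is nontrivial, then (11) is a multiple of $\sum_j\psi_0(j)b_{ij}x_j$.
- Otherwise $\psi$ has a constant value $\psi(L)$ on $L$, and (11) is a positive multiple of $\psi(L)(\mathbf x,\mathbf b_i)$. We call such an input *active of class $i$*.

Thus for every inactive input, (11) is a multiple of a form (10).

Fix a line $L$ of type $p$. The sum of $\psi(L)\psi(v)$ over the characters constant on $L$ is $\theta[v\in L]$, where $\theta=|G|^{|P|-1}$. For $v\in L$ we have $(-1)^{|Y\cap\{L\}|}=\alpha_p(\pi(v))$. Summing over the lines of type $(i,g)$ and then over $g$, we obtain
$$\sum_{\text{active }(\psi,\{L\})\text{ of class }i}\psi(L)\,\chi(\psi,\{L\})=\theta\,\iota\mathbf b_i.\tag{12}$$

*The function.* If the form (11) vanishes identically at an input $\mathbf a$, then $\chi(\mathbf a)\perp\iota\mathbb R^J$. So there is a rational $\mathbf w^\perp\perp\iota\mathbb R^J$ with $(\mathbf w^\perp,\chi(\mathbf a))\ne0$ for all such inputs. For a positive integer $R$ put
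$$\mathbf w^\circ=\mathbf w^\perp+\frac{\tau}{2\sigma\theta m_0}\,\iota\mathbf z,\qquad\mathbf w[\mathbf x]=\mathbf w^\circ+R\,\iota\mathbf x.$$
All nonzero forms (11) are bounded away from zero on $\Omega$. Take $R$ so large that each of them determines the sign of $(\mathbf w[\mathbf x],\chi(\mathbf a))$ for all $\mathbf x\in\Omega$. At the other inputs the sign is determined by $\mathbf w^\perp$. In particular, all these vectors $\mathbf w[\mathbf x]$ are acceptable.

Let $f$ be realized by $\mathbf w[\mathbf x^*]$. It equals $\psi(L)$ at active inputs. For $\mathbf x\in\Omega$ the vector $\mathbf w[\mathbf x]$ classifies every inactive input correctly. It errs on the active inputs of class $i$ exactly when $(\mathbf x,\mathbf b_i)<0$. By (1) and (12), $\Delta=2\theta\,\iota\mathbf d(\mathbf x)$.

Whenever a step is made, property 3 gives $\sigma(\mathbf w^\circ,\Delta)=\tau$, which cancels the additive term in (2). Hence (2) sends $\mathbf w[\mathbf x]$ to $\mathbf w[\mathbf x']$, and we take $\mathbf w(\nu)=\mathbf w[\mathbf x(\nu)]$. ∎

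## VI. Conclusions

Proposition 1 and Remark 1 settle, for all constant rational parameters, whether learning started outside $W_X(f)$ stops. The entries in bold are new.

| | $0<\sigma\le1$ | $1<\sigma<2$ | $\sigma=2$ | $\sigma>2$ |
|---|---|---|---|---|
| $\tau=0$ | never | **undecidable** | always | **undecidable** |
| $\tau>0$ | always | always | always | **undecidable** |

In particular, the bound $\sigma\le2$ in the finiteness theorem of [1] cannot be raised by any amount. Without the additive term, 2 is the only rational factor that is safe for all functions. In the undecidable cases, no computable function of the initial vector bounds the length of the finite runs, even for one fixed target, since such a bound would decide termination.

These are worst-case statements in exact arithmetic. Our functions have very many variables and our initial vectors are special, so there is no conflict with the experiments of [1]. We have not determined whether case (b) holds already for linear threshold units. Nor have we determined whether termination remains undecidable when $X$ and $f$ are the input and the initial vector is $\mathbf s_X(f)$.
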